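# QSGD Revisited: A Short Proof via Linear-Length Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized SGD (QSGD), due to Alistarh, Grubic, Li, Tomioka and Vojnovic, saves bandwidth by randomly rounding each gradient to $s$ levels. Its main theorem bounds the variance this adds and the number of bits sent. We give a short proof of this theorem, using a code whose length is an affine function of the $\ell_1$ norm of the rounded vector. Rounding preserves that norm in expectation, so the bit bound follows from linearity of expectation and Cauchy–Schwarz.

The proof also gives more. In dimension $n$, it shows that $(3+\log(1+\sqrt n/s))\,s\sqrt n+32$ expected bits suffice for every $s$. This is below the original bound, and its leading constant is optimal when $s=o(\sqrt n)$. For $s=\sqrt n$, the same idea improves $2.8n+32$ to $2.5n+32$.

## 1 Introduction

When stochastic gradient descent (SGD) is spread over many processors, exchanging gradients can cost more than computing them. QSGD [1] replaces each gradient $v\in\mathbb R^n$ by an unbiased estimate $Q_s(v)$, which consists of one float and a vector of small integers. The parameter $s$ controls the trade-off between noise and message length.

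The main theorem of [1], Theorem 3.2 there, quantifies this trade-off. For a stochastic gradient with second moment at most $B$, it asserts unbiasedness, a variance bound $\omega B$ with
$$\omega=\min\left(\frac n{s^2},\frac{\sqrt n}{s}\right),$$
and an expected message length of at most
$$\left(3+\Big(\frac32+o(1)\Big)\log\frac{2(s^2+n)}{s(s+\sqrt n)}\right)s(s+\sqrt n)+32. \tag{1}$$

Nearly all the work lies in (1). The original proof applies recursive Elias coding to the nonzero entries and to the gaps between them. It bounds both costs by Jensen's inequality in terms of the random support size, estimates that size, and then uses concavity and monotonicity to take expectations.

**Contributions.** We prove the theorem without encoding magnitudes at all. An entry of magnitude $j$ is sent by naming its position $j$ times, at a fixed price each time. The expected length can then be computed exactly. The argument needs no integer code, support estimate, binomial coefficient or entropy bound. It occupies Appendices A.1 and A.2 and uses no result of [1].

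We also recover the dense-regime corollary and the convex convergence rate. Two statements in [1] need care:

- The quantity $\omega B$ bounds the variance *added* by quantization, which is what the proof in [1] establishes. The printed theorem words it as a bound on the *total* variance. We prove that reading too whenever $4s^2\le n+3$, and show that it is false for all other $n$ and $s$ (Proposition 3).
- Theorem 3.4 and the appendix of [1] state (1) with $s^2+\sqrt n$ in place of $s(s+\sqrt n)$. No prefix code achieves that variant in general (Proposition 4).

**Related Work.** The simplest earlier analysis of this quantizer's code length that we know is by Albasyoni, Safaryan, Condat and Richtárik [2]. They send the support size, the index of the support among all sets of that size, the signs, and the magnitudes in unary. In our notation they obtain $30+\log n+n\log3+s\sqrt n$ bits, which does not imply (1) for small $s$. Wang, Safaryan and Richtárik [3] use the same code and bound the cost of the support through the binary entropy function. Both papers already pay for magnitudes linearly. We pay for positions linearly as well, which removes the subset enumeration and its analysis. Other treatments use arithmetic coding [4] or adapt the Elias argument [5].

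The ingredients of our main code are known. It is an interleaved form of the Elias–Fano representation of a multiset [6, 7]. Ozfatura, Ozfatura and Gündüz [8] use the same layout of flags, offsets and end-of-block bits for the support of a sparsified gradient. Mayekar and Tyagi [9] treat the output of a different quantizer as a multiset of coordinates, which they encode by counting types. What we add is the observation that this layout, applied with repetitions to $Q_s$, proves the QSGD theorem in a few lines.

## 2 Preliminaries

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. We keep the convention of [1] that a real scalar is sent exactly, at a cost of 32 bits. Sender and receiver both know the positive integers $n$ and $s$. Only Proposition 3 uses that $s$ is an integer. Everything else holds for real $s\ge1$.

**Stochastic Gradients.** A random vector $\tilde g$ is a *stochastic gradient* for $f$ at $x$ if $\mathbb E\tilde g=\nabla f(x)$. It has *second moment bound* $B$ if $\mathbb E\|\tilde g\|^2\le B$, and *variance bound* $\sigma^2$ if $\mathbb E\|\tilde g-\nabla f(x)\|^2\le\sigma^2$. The variance never exceeds the second moment, so we always take $\sigma^2\le B$.

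**Data-Parallel QSGD.** In round $t$, each of $K$ processors independently draws a stochastic gradient at $x_t$, quantizes it, and broadcasts the result. Writing $G_t$ for the average of these $K$ vectors, every processor sets $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta G_t)$. Here $\Pi_{\mathcal X}$ is the projection onto a closed convex domain $\mathcal X$.

## 3 Quantized SGD with Linear-Length Codes

This section describes the codes and states the results. All proofs are in Appendix A.

### 3.1 Quantization and Coding

**Stochastic Quantization.** We recall the quantizer of [1]. Given $v\in\mathbb R^n$, put $a_i=s|v_i|/\|v\|$, or $a_i=0$ if $v=0$. Write $a_i=\ell_i+p_i$ with $\ell_i=\lfloor a_i\rfloor$. Let $k\in\mathbb Z^n$ have independent entries, where $k_i$ carries the sign of $v_i$ and
$$|k_i|=\begin{cases}\ell_i+1&\text{with probability }p_i,\\ \ell_i&\text{otherwise.}\end{cases}$$
Then $Q_s(v)=(\|v\|/s)\,k$.

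**Lemma 1.** *For every $v\in\mathbb R^n$:*

1. $\mathbb E\,Q_s(v)=v$;
2. $\mathbb E\|Q_s(v)-v\|^2\le\omega\|v\|^2$;
3. $\mathbb E\|k\|_1\le s\sqrt n$.

The first two parts are as in [1]. The third takes the place of the sparsity estimate used there.

**Coding by Repetition.** Let $b=\lfloor\log(1+\sqrt n/s)\rfloor$. Cut the coordinates into consecutive blocks of length $2^b$, the last possibly shorter. Send $\|v\|$, and then treat the blocks in order:

- For each coordinate $i$ of the block, send $|k_i|$ copies of the following record: the bit `1`, a sign bit, and the $b$-bit offset of $i$ within the block.
- Close the block with the bit `0`.

For example, with $b=1$ the vector $k=(0,-2,0,0,1,0)$ becomes `111 111 0 0 100 0`.

The receiver reads the norm and starts from the zero vector. On a `1`, it reads $b+1$ more bits and adds $\pm1$ to the indicated entry of the current block. On a `0`, it moves to the next block, stopping after the last. Hence this is a lossless prefix code, and its length is exactly
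$$32+(b+2)\|k\|_1+\lceil n/2^b\rceil. \tag{2}$$

**Theorem 2 (Main theorem).** *Let $\tilde g$ be a stochastic gradient for $f:\mathbb R^n\to\mathbb R$ at $x$, with second moment bound $B$ and variance bound $\sigma^2$. For every $s\ge1$:*

*(a) $Q_s(\tilde g)$ is a stochastic gradient for $f$ at $x$. It satisfies $\mathbb E\|Q_s(\tilde g)-\tilde g\|^2\le\omega B$ and has variance bound $\sigma^2+\omega B$.*

*(b) The code above sends $Q_s(\tilde g)$ with expected length at most*
$$\left(3+\log\Big(1+\frac{\sqrt n}{s}\Big)\right)s\sqrt n+32. \tag{3}$$
*This is smaller than (1), even if $\frac32+o(1)$ is replaced there by $1$.*

The next statement settles when the term $\sigma^2$ can be dropped, as it is in the wording of [1].

**Proposition 3.** *Fix positive integers $n,s$. The inequality $\mathbb E\|Q_s(\tilde g)-\nabla f(x)\|^2\le\omega B$ holds for all $f,x,\tilde g,B$ as in Theorem 2 if and only if $4s^2\le n+3$.*

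**Sparse Regime.** For $s=1$, the bound (3) is $\sqrt n\,(\frac12\log n+O(1))$. More generally, for $s\le\sqrt n$ it is within $4s\sqrt n+32$ bits of the best possible for this quantizer.

**Proposition 4.** *If $s\le\sqrt n$ and $v=(1,\dots,1)$, every prefix code for $Q_s(v)$ has expected length at least $s\sqrt n\log(\sqrt n/s)$.*

For $n=s^4$, this lower bound is $\frac14n^{3/4}\log n$. The variant of (1) with $s^2+\sqrt n$ would give $O(\sqrt n\log n)$, so it cannot hold.

**Dense Regime.** When $s$ is close to $\sqrt n$, it pays to list every coordinate, as is also done in [1]. We use four two-bit symbols, written $0,+,-,\ast$. After the norm, send each zero entry as the symbol $0$. Send each nonzero entry $k_i$ as $|k_i|-1$ stars followed by its sign.

**Proposition 5.** *This code sends $Q_s(\tilde g)$ with expected length at most $2n+s^2/2+32$. For $s=\sqrt n$, this is $2.5n+32$.*

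This implies the bound $2.8n+32$ of [1, Corollary 3.3].

### 3.2 Convergence Guarantees

Theorem 2 combines with the standard analysis of projected SGD [10, Section 6.2]. We repeat that analysis in Appendix A.6 for completeness and claim no novelty for it.

**Corollary 6 (Smooth convex case).** *Let $f$ be convex and $L$-smooth on $\mathcal X$. Let $x_0\in\mathcal X$, and suppose that $R=\sup_{x\in\mathcal X}\|x-x_0\|$ is finite and positive. Suppose the stochastic gradients have bounds $B>0$ and $\sigma^2$ throughout $\mathcal X$, and put $V=(\sigma^2+\omega B)/K$. Then $T$ rounds of data-parallel QSGD with $\eta=1/(L+\sqrt{VT}/R)$ give*
$$\mathbb E f\Big(\frac1T\sum_{t=1}^Tx_t\Big)-\min_{\mathcal X}f\le R\sqrt{\frac VT}+\frac{LR^2}{2T}.$$
*Each message obeys (3) or Proposition 5, according to the code used.*

Error $\epsilon$ is therefore reached once $T\ge R^2\max(4V/\epsilon^2,\,L/\epsilon)$. For $s\le\sqrt n$ we have $\omega\ge1$, so $V\le2\omega B/K$. This gives the iteration count of [1, Theorem 3.4]. For larger $s$, we keep the sampling term $\sigma^2$.

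## 4 Conclusions and Future Work

Both halves of the QSGD trade-off come from the inequality $\sum_ia_i\le s\sqrt n$. It controls the rounding variance, and it controls the communication once the code length is affine in $\|k\|_1$. Both codes work in a single pass, but we have not measured their speed. It would be interesting to know whether nonuniform levels, as in [5], admit an equally short analysis.

## Appendix A: Proofs of the Results

Sections A.1 and A.2 prove the main theorem. They do not depend on the later sections.

### A.1 Proof of Lemma 1

By construction $\mathbb E|k_i|=a_i$, which gives part 1. Since $\sum_ia_i^2\le s^2$, Cauchy–Schwarz gives $\sum_ia_i\le s\sqrt n$, which is part 3. Finally, $\operatorname{Var}k_i=p_i(1-p_i)\le\min(1,a_i)$, so
$$\mathbb E\|Q_s(v)-v\|^2\le\frac{\|v\|^2}{s^2}\min(n,s\sqrt n)=\omega\|v\|^2.\qquad\square$$

### A.2 Proof of Theorem 2

(a) Apply Lemma 1 conditionally on $\tilde g$. The error $Q_s(\tilde g)-\tilde g$ has conditional mean zero, and its second moment is at most $\omega B$. It is therefore uncorrelated with $\tilde g$, and the two variances add.

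(b) Put $r=\sqrt n/s$ and write $\log(1+r)=b+\theta$ with $0\le\theta<1$. We have $n=r\cdot s\sqrt n$ and $2^b-1\le r\le s\sqrt n$. Hence
$$\Big\lceil\frac n{2^b}\Big\rceil\le\frac{n+2^b-1}{2^b}\le\frac{1+r}{2^b}\,s\sqrt n=2^\theta s\sqrt n\le(1+\theta)\,s\sqrt n.$$
By (2) and part 3 of Lemma 1, the expected length is at most
$$32+(b+2)\,s\sqrt n+(1+\theta)\,s\sqrt n,$$
which is (3).

To compare with (1), note that $s\sqrt n<s(s+\sqrt n)$ and
$$1+\frac{\sqrt n}s=\frac{(s+\sqrt n)^2}{s(s+\sqrt n)}\le\frac{2(s^2+n)}{s(s+\sqrt n)}.\qquad\square$$

### A.3 Proof of Proposition 3

Let $\tau=\sqrt{n+8}+\sqrt n$. From $n+2\le\sqrt{n^2+8n}<n+4$ we get $n+3\le\tau^2/4<n+4$. Since $4s^2$ is an integer, the condition $4s^2\le n+3$ is equivalent to $4s\le\tau$.

*Suppose $4s\le\tau$.* Since $|k_i|\in\{\ell_i,\ell_i+1\}$, we have $k_i^2=(2\ell_i+1)|k_i|-\ell_i(\ell_i+1)$. Put $D=\sum_i\ell_i(\ell_i+1)$, so that $\sum_i(2\ell_i+1)^2=n+4D$. By Cauchy–Schwarz,
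$$\mathbb E\|k\|^2=\sum_i(2\ell_i+1)a_i-D\le s\sqrt{n+4D}-D=s\sqrt n+D\left(\frac{4s}{\sqrt{n+4D}+\sqrt n}-1\right).$$
Either $D=0$, or $D\ge2$ and the denominator is at least $\tau$. In both cases $\mathbb E\|k\|^2\le s\sqrt n$, so $\mathbb E\|Q_s(v)\|^2\le(\sqrt n/s)\|v\|^2$ for every $v$.

Also $4s^2\le n+3\le4n$, so $\sqrt n/s=\omega$. Thus the second moment of $Q_s(\tilde g)$, and hence its variance, is at most $\omega B$.

*Suppose $4s>\tau$.* Take $v=(3,1,\dots,1)$, so that $a=sv/\sqrt{n+8}$. Every integer $j$ satisfies $j^2\ge3j-2$ and $j^2\ge j$. Therefore
$$\mathbb E\|k\|^2\ge3a_1-2+\sum_{i>1}a_i=s\sqrt{n+8}-2=s\sqrt n+\frac{8s}\tau-2>s\sqrt n.$$
Let $f$ be constant, let $\tilde g=\pm v$ with equal probabilities, and let $B=\|v\|^2$. The variance of $Q_s(\tilde g)$ is then $(B/s^2)\,\mathbb E\|k\|^2>(\sqrt n/s)B\ge\omega B$. $\square$

### A.4 Proof of Proposition 4

Here the $k_i$ are independent Bernoulli variables with mean $p=s/\sqrt n$. The entropy of $Q_s(v)$ is therefore at least $np\log(1/p)=s\sqrt n\log(\sqrt n/s)$. The expected length of a binary prefix code for a discrete random variable is at least its entropy [11, Theorem 5.3.1]. $\square$

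### A.5 Proof of Proposition 5

Condition on $\tilde g=v$. Each entry ends at its first symbol other than a star, so the code is a prefix code. Entry $i$ costs $2\max(1,|k_i|)$ bits.

If $a_i<1$ then $|k_i|\le1$ always, and if $a_i\ge1$ then $|k_i|\ge1$ always. The expected cost of entry $i$ is thus
$$2\max(1,a_i)\le2+a_i^2/2,$$
where we used $(a_i-2)^2\ge0$. Sum over $i$, use $\sum_ia_i^2\le s^2$, and add 32 bits for the norm. $\square$

### A.6 Proof of Corollary 6

Let $x^*$ minimize $f$ on $\mathcal X$. Put
$$c=\sqrt{VT}/R,\qquad e_t=G_t-\nabla f(x_t),\qquad d_t=x_{t+1}-x_t,\qquad \Delta_t=\|x_t-x^*\|^2.$$
By Theorem 2(a) and independence of the processors, $\mathbb E[e_t\mid x_t]=0$ and $\mathbb E\|e_t\|^2\le V$.

Smoothness and convexity give
$$f(x_{t+1})-f(x^*)\le\langle\nabla f(x_t),x_{t+1}-x^*\rangle+\tfrac L2\|d_t\|^2.$$
The optimality condition for the projection gives
$$\langle G_t,x_{t+1}-x^*\rangle\le\tfrac1\eta\langle-d_t,x_{t+1}-x^*\rangle=\tfrac{L+c}2\left(\Delta_t-\Delta_{t+1}-\|d_t\|^2\right).$$
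Combining these with $-\langle e_t,d_t\rangle\le\frac1{2c}\|e_t\|^2+\frac c2\|d_t\|^2$, we obtain
$$f(x_{t+1})-f(x^*)\le\tfrac{L+c}2(\Delta_t-\Delta_{t+1})+\tfrac1{2c}\|e_t\|^2-\langle e_t,x_t-x^*\rangle.$$
The last term has mean zero. Average over $t=0,\dots,T-1$ and use convexity of $f$. The expected error is then at most
$$\frac{(L+c)R^2}{2T}+\frac V{2c}=R\sqrt{\frac VT}+\frac{LR^2}{2T}.\qquad\square$$
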